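# The Price of Pessimism in Timed Decision Making with Steady Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who must select one of several candidates can pay to wait for news about them. The PESSIMISTIC algorithm of Kalech and Reches waits only if some fixed deadline is better than deciding at once, so it may stop too early. We ask how much cheaper waiting must be before it waits as long as an optimal agent. For arbitrary candidate trees, linear cost and horizon $h$, the worst-case factor is $h$. Suppose instead that the cost is concave and the vector of expected utilities is a random walk. We prove that PESSIMISTIC with horizon $3h$ stops no earlier, and gains no less, than the optimal algorithm with horizon $h$ and a cost $O(\log h/\log\log h)$ times higher. This holds for any number of candidates, and is tight for linear cost when candidates may share events. The factor is independent of the horizon if each step is a sum of independent components without rare outcomes. With a larger factor and a longer horizon, the guarantee extends to history-dependent trees whose steps are comparable to those of a random walk. The main tool is a Wald-type inequality for nonnegative convex functions that needs no growth condition.

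## 1. Introduction

Consider an investor who intends to buy one of several stocks. Every week brings reports that revise her estimates, and every week of delay costs money. The optimal policy treats waiting as an option, which she can abandon if the next report is dull and renew if it narrows the race. A simpler policy asks each week whether some date is worth committing to in advance, and buys when there is none.

Kalech and Reches (2015) formalize this situation as the timed decision making (TDM) problem and call the simpler policy PESSIMISTIC. It runs in polynomial time when the candidates depend on disjoint events, and it never waits longer than the optimal algorithm. Its known error bound, however, is almost the entire cost of waiting until the horizon.

We ask how impatient the algorithm really is. **By what factor must the cost of waiting be lowered before PESSIMISTIC waits at least as long as the optimal algorithm?** If this factor is small, then ignoring the option value of waiting is comparable to a modest error in the price of time.

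Our results are as follows.

1. When the expected utilities follow a random walk and the cost is concave, a factor $O(\log L/\log\log L)$ suffices, provided that PESSIMISTIC has three times the horizon. Here $L=\min\{h,1/p\}$, and $p$ is the smallest outcome probability of an independent component of a step. The same factor bounds the loss of gain.
2. The guarantee extends to history-dependent trees. For example, suppose that the candidates are independent and each has step sizes comparable within a ratio $\rho$. For concave costs, factors $O(\rho^2)$ in cost and horizon then suffice, for any number of candidates and any horizon.
3. The first bound is tight for linear cost and shared events. Neither the assumption on the steps nor the longer horizon can simply be dropped.
4. For random walks, a tripled horizon and cost $t^\alpha$, the worst-case factor at the first decision changes abruptly at $\alpha=1$. It is $O(1)$ below, $\Theta(\log h/\log\log h)$ at, and $\Theta(h^{\alpha-1})$ above this value.

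Under these assumptions, one algorithm run at two prices brackets the optimal decision time. Kalech and Reches intended their OPTIMISTIC algorithm to supply the upper bracket, but we show that it can stop too early.

Section 2 describes the model. Section 3 proves the inequality for random walks, and Section 4 applies it to PESSIMISTIC. Section 5 evaluates the tightness of the bounds. Related work appears in Section 6 and a summary in Section 7.

## 2. Model Description

There are $m$ candidates and time stamps $0,\dots,H$. Finitely many timed variables, each with finitely many outcomes, are revealed at their time stamps. A candidate tree specifies one candidate's utility as a function of these variables. Different trees may share variables.

Let $X_t\in\mathbb R^m$ be the vector of expected utilities given the outcomes up to time $t$. This process is a martingale. The cost function $c$ is strictly increasing, with $c(0)=0$. A policy is a stopping time $\tau$, and its gain is
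$$\mathcal G(\tau,c)=\mathbb E\Big[\max_iX^i_\tau-c(\tau)\Big].$$
For $h\le H$, let $\mathrm{OPT}(h,c)$ be the largest gain of a policy $\tau\le h$. Let $\tau^*(h,c)$ be the optimal policy that stops whenever it is indifferent.

**Definition 1 (pessimistic policy)** *The policy $\tau^P(h,c)$ waits at time $t$ if and only if stopping at some fixed time in $\{t+1,\dots,h\}$ has a strictly higher conditional expected gain than stopping now.*

This is Procedure 3 of Kalech and Reches. We always use exact expectations, which their procedure computes when the variables are disjoint and independent.

**Definition 2 (break-even prices)** *Let $V(\sigma)=\mathbb E\max_iX^i_\sigma-\max_iX^i_0$. With $\sigma$ ranging over stopping times and $n$ over integers, set*
$$\lambda^*(h)=\max_{1\le\sigma\le h}\frac{V(\sigma)}{\mathbb Ec(\sigma)},\qquad \lambda^P(h)=\max_{1\le n\le h}\frac{V(n)}{c(n)}.$$

Under the cost $a\cdot c$, the optimal policy waits at time 0 exactly when $\lambda^*>a$, and PESSIMISTIC waits exactly when $\lambda^P>a$. The same holds at time $t$ for the residual instance, whose cost is $n\mapsto c(t+n)-c(t)$.

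Write $U\preceq W$ if $\mathbb Eg(U)\le\mathbb Eg(W)$ for all convex $g$. This *convex order* is preserved by independent sums. It holds whenever some coupling satisfies $\mathbb E[W\mid U]=U$. Also, $aU\preceq U$ if $\mathbb EU=0$ and $0\le a\le1$.

**Definition 3 (reference walk)** *A reference step with parameter $p\le 1/2$ is a sum $\xi$ of finitely many independent mean-zero vectors in $\mathbb R^m$, each taking each of its values with probability at least $p$. The reference walk $S_n$ is the sum of $n$ independent copies of $\xi$.*

Every finitely supported mean-zero vector is a reference step for some $p$. A step that depends linearly on any number of fair coins has $p=1/2$.

**Definition 4 (steady instance)** *For an integer $\kappa\ge1$, an instance is $\kappa$-steady if there is a reference walk such that, conditionally on every history at every time $t<H$,*
$$S_1\preceq X_{t+1}-X_t\preceq S_\kappa .$$

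Thus each time stamp carries between one and $\kappa$ reference steps of information. Within these limits the dependence on history is arbitrary. Random walks are 1-steady.

We write $\Lambda(x)=\ln L/\ln\ln L$ with $L=\max\{x,16\}$. The symbols $C,C_1,C_2$ denote absolute constants, and $\epsilon,\epsilon_1,\dots$ denote independent fair signs. We will use
$$\sqrt{k/3}\;\epsilon\preceq\epsilon_1+\dots+\epsilon_k. \tag{1}$$
To see this, condition the sum $Z$ on its sign, breaking ties by a fair coin. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{k/3}$.

## 3. A Restart Approach

### 3.1 The Restart Lemma

A policy that usually stops quickly can be attempted many times before a fixed deadline. A rare success of the policy should therefore be visible at that deadline. The obstacle is that failed attempts displace the walk, and this displacement may erase a later success. We cancel its average exactly by reweighting a further segment of the walk.

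**Lemma 1** *Let $g:\mathbb R^m\to[0,\infty)$ be convex, and let $G\ge\mathbb Eg(S_{3n})$. Every stopping time $1\le\sigma\le n$ of the walk satisfies*
$$\mathbb E\big(g(S_\sigma)-4G\big)^+\le 4G\,\frac{\mathbb E\sigma}{n}.$$

**Proof:** Let $A=\{g(S_\sigma)>4G\}$, $q=\Pr(A)$, $s=\mathbb E\sigma/n$ and $N_0=\lceil1/(q+s)\rceil$.

Apply $\sigma$ repeatedly to fresh steps of the walk. This produces independent, identically distributed rounds. Round $i$ ends at time $T_i$, where $T_0=0$, and has displacement $Y_i=S_{T_i}-S_{T_{i-1}}$. It *succeeds* if $g(Y_i)>4G$.

For $i\le N_0$, let $E_i$ be the event that $T_{i-1}\le n$ and no earlier round succeeded. Let $N=\sum_i\mathbf 1_{E_i}$. The union bound and Markov's inequality give $\Pr(E_i^c)\le(i-1)(q+s)$. Since $(N_0-1)(q+s)\le1$, we have $\mathbb EN\ge N_0/2$.

Define the average starting point
$$z=\frac{\sum_i\mathbb E[S_{T_{i-1}};E_i]}{\mathbb EN}=\frac{\mathbb E[NS_n]}{\mathbb EN}.$$
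The second equality is optional stopping, because $E_i$ is determined at time $T_{i-1}$ and implies $T_{i-1}\le n$.

The weight $D=2-N/\mathbb EN$ satisfies $0\le D\le2$, $\mathbb ED=1$ and $\mathbb E[DS_n]=-z$. By Jensen's inequality, for every $x$,
$$\mathbb Eg(x+S_n)\ge\tfrac12\mathbb E[D\,g(x+S_n)]\ge\tfrac12g(x-z).$$
Applying this to the last $n$ of the $3n$ steps gives $2G\ge\mathbb Eg(S_{2n}-z)$.

The events $F_i=E_i\cap\{\text{round $i$ succeeds}\}$ are disjoint. Each is determined at time $T_i$ and implies $T_i\le2n$. Since $g(S_t-z)$ is a nonnegative submartingale,
$$2G\ge\sum_i\mathbb E\big[g(S_{T_{i-1}}+Y_i-z);F_i\big].$$
Now $Y_i$ is independent of the earlier rounds. For each fixed $y$, Jensen's inequality and the definition of $z$ give
$$\sum_i\mathbb E[g(S_{T_{i-1}}+y-z);E_i]\ge\mathbb EN\cdot g(y).$$
Integrating over successful $y$ yields $2G\ge\mathbb EN\cdot\mathbb E[g(S_\sigma);A]$. Hence $\mathbb E[g(S_\sigma);A]\le4G(q+s)$. Subtracting $4Gq$ proves the claim. $\square$

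### 3.2 Analysis

**Theorem 1** *Let $f:\mathbb R^m\to[0,\infty)$ be convex with $f(0)=0$, and let $c$ be a concave cost function. Suppose that $\mathbb Ef(S_n)\le c(n)$ for all $n\le3h$. Then every stopping time $1\le\tau\le h$ of the walk satisfies*
$$\mathbb Ef(S_\tau)\le C\,\Lambda(\min\{h,1/p\})\;\mathbb Ec(\tau).$$

**Proof:** Fix $b\ge3$ and set $y_0=h$. While $y_k\ge1$, let $y_{k+1}$ be the largest integer with $c(y_{k+1})\le c(y_k)/b$. Sums over $k$ include only the positive levels $y_k$. For any cost function,
$$c(y_k)<b\,c(t)\ \text{ if } t>y_{k+1},\qquad \sum_{k:\,y_k<t}c(y_k)\le\tfrac32c(t). \tag{2}$$
If $c$ is concave, then $c(n)/n$ is nonincreasing, so also
$$y_{k+1}\le y_k/b,\qquad t\,c(y_k)/y_k\le c(t)\ \text{ if } t\le y_k. \tag{3}$$

For the moment, assume in place of concavity only that $c(3n)\le\gamma c(n)$. Using the level with $y_{k+1}<\tau\le y_k$, we obtain
$$f(S_\tau)\le4\gamma b\,c(\tau)+\sum_k\big(f(S_{\tau\wedge y_k})-4\gamma c(y_k)\big)^+.$$
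Apply Lemma 1 to each term, with $n=y_k$ and $G=\gamma c(y_k)$. Together with (2), this gives
$$\mathbb Ef(S_\tau)\le4\gamma\,\mathbb E\Big[(b+\tfrac32)c(\tau)+\tau\sum_{k:\,y_k\ge\tau}\frac{c(y_k)}{y_k}\Big]. \tag{4}$$

For concave $c$ take $\gamma=3$. By (3), the right side is $O(b+\ln h/\ln b)\,\mathbb Ec(\tau)$. Choosing $b=\max\{3,\sqrt{\ln h}\}$ gives the factor $O(\Lambda(h))$.

Appendix A proves the alternative factor $O(b+\ln(1/p)/\ln b)$. Choosing $b=\max\{3,\sqrt{\ln(1/p)}\}$ there gives $O(\Lambda(1/p))$. $\square$

## 4. A Guarantee for the Pessimistic Approach

Number the candidates so that candidate 1 leads at time 0, and put
$$f(z)=\max_i(X_0^i+z_i)-(X_0^1+z_1).$$
This function is convex and nonnegative, with $f(0)=0$. Optional stopping gives $V(\sigma)=\mathbb Ef(X_\sigma-X_0)$. We first compare a steady instance with its reference walk.

**Lemma 2** *In a $\kappa$-steady instance, $V(n)\ge\mathbb Ef(S_n)$ for $n\le H$. Moreover,*
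$$\lambda^*(h)\le\max_\sigma\frac{\mathbb Ef(S_{\kappa\sigma})}{\mathbb Ec(\sigma)},$$
*where $1\le\sigma\le h$ ranges over stopping times of $(S_{\kappa n})_n$.*

**Proof:** By induction on $n$, every convex $g$ satisfies $\mathbb Eg(X_n-X_0)\ge\mathbb Eg(S_n)$. For the induction step, replace the last increment by $\xi$ and apply the hypothesis to the convex function $x\mapsto\mathbb Eg(x+\xi)$.

For the second claim, let $\lambda$ be the stated maximum. Define $W_h=f-\lambda c(h)$ and, for $1\le t<h$,
$$W_t(x)=\max\{f(x)-\lambda c(t),\ \mathbb EW_{t+1}(x+S_\kappa)\}.$$
These functions are convex, and $\mathbb EW_1(S_\kappa)=0$ by the choice of $\lambda$. By steadiness, $W_t(X_t-X_0)$ is a supermartingale for $1\le t\le h$, with mean at most 0 at time 1. It dominates $f(X_t-X_0)-\lambda c(t)$. Hence $V(\sigma)\le\lambda\mathbb Ec(\sigma)$ for every policy $1\le\sigma\le h$. $\square$

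**Theorem 2** *Consider a $\kappa$-steady instance with reference parameter $p$, a concave cost $c$ and horizon $H\ge3\kappa h$. Let $K=C\kappa\,\Lambda(\min\{\kappa h,1/p\})$. Then, on every outcome,*
$$\tau^*(h,Kc)\ \le\ \tau^P(H,c)\ \le\ \tau^*(H,c),$$
*and*
$$\mathcal G\big(\tau^P(H,c),c\big)\ \ge\ \mathrm{OPT}(h,Kc).$$

**Proof:** Take any $\lambda>\lambda^P(H)$. By Lemma 2, $\mathbb Ef(S_n)\le\lambda c(n)$ for $n\le3\kappa h$. Apply Theorem 1 to $\kappa\sigma$ and use $c(\kappa\sigma)\le\kappa c(\sigma)$. Lemma 2 then gives $\lambda^*(h)\le K\lambda$. Therefore $\lambda^*(h)\le K\lambda^P(H)$.

At any time $t<h$, the residual instance is $\kappa$-steady, its cost is concave, and $H-t\ge3\kappa(h-t)$. The same inequality therefore holds there. So whenever $\tau^*(h,Kc)$ waits, $\tau^P(H,c)$ waits too. The second inequality between stopping times follows from $\lambda^P\le\lambda^*$.

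For the gain, put $Z_t=\max_iX_t^i-c(t)$. Let $U_t$ be the conditional expected gain of running PESSIMISTIC from time $t$. We show by backward induction that $U_t\ge\max_{s\ge t}\mathbb E_tZ_s$, where $\mathbb E_t$ conditions on the history. If the algorithm stops, this holds by definition. If it waits, then
$$U_t=\mathbb E_tU_{t+1}\ge\max_{s>t}\mathbb E_tZ_s>Z_t.$$
Since $\sigma=\tau^*(h,Kc)$ is no later than $\tau^P(H,c)$, the gain of PESSIMISTIC equals $\mathbb EU_\sigma$. Taking $C\ge1$, we conclude that $\mathbb EU_\sigma\ge\mathbb EZ_\sigma\ge\mathrm{OPT}(h,Kc)$. $\square$

Replacing $c$ by $c/K$ answers our opening question.

**Corollary 1** *Under the assumptions of Theorem 2, $\ \tau^P(h,c)\le\tau^*(h,c)\le\tau^P(H,c/K)$.*

The next condition can be checked node by node in the candidate trees.

**Corollary 2** *Let the cost be concave and the variables disjoint and independent. Suppose there are $s_i\ge0$ and $\rho\ge1$ such that, given any history before time $H$, the next change $\Delta_i$ of $X^i$ satisfies $\mathbb E|\Delta_i|\ge s_i$ and $|\Delta_i|\le\rho s_i$. If $H\ge3\lceil12\rho^2\rceil h$, then the conclusions of Theorem 2 hold with $K=O(\rho^2)$.*

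**Proof:** Given $\Delta_i$, let $\epsilon=1$ with probability $\frac12+\frac14(\operatorname{sgn}\Delta_i-\mathbb E\operatorname{sgn}\Delta_i)$, and let $\epsilon=-1$ otherwise. This sign is fair, and $\mathbb E[\Delta_i\mid\epsilon]=\frac12\epsilon\,\mathbb E|\Delta_i|$. With $\kappa=\lceil12\rho^2\rceil$, the bound on $|\Delta_i|$ and (1) give
$$\tfrac12s_i\epsilon\ \preceq\ \Delta_i\ \preceq\ \rho s_i\epsilon\ \preceq\ \tfrac12s_i(\epsilon_1+\dots+\epsilon_\kappa).$$
The coordinates are conditionally independent, so the instance is $\kappa$-steady with $p=1/2$. $\square$

## 5. Evaluation

Our evaluation is theoretical. Table 1 lists the supremum of $\lambda^*(h)/\lambda^P(H)$ over instances in which waiting has positive value. The constants in the rows for $t^\alpha$ depend on $\alpha$.

| Instances | Cost | $H$ | Worst-case factor |
|---|---|---|---|
| arbitrary trees | any | any $H\ge h$ | $c(h)/c(1)$ |
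| random walks | any | $h$ | $c(h)/c(1)$ |
| random walks | $t^\alpha$, $0<\alpha<1$ | $3h$ | $O(1)$ |
| random walks | $t$ | $3h$ | $\Theta(\Lambda(h))$ |
| random walks | $t^\alpha$, $\alpha>1$ | $3h$ | $\Theta(h^{\alpha-1})$ |
| random walks with parameter $p$ | $t$ | $3h$ | $\Theta(\Lambda(\min\{h,1/p\}))$ |

Table 1: The impatience of PESSIMISTIC at the first decision.

Some constructions below use negative utilities. Adding a common constant makes them positive without changing any decision.

### 5.1 The Effect of the Horizon

**Theorem 3** *Every instance satisfies $\lambda^*(h)\le\frac{c(h)}{c(1)}\lambda^P(h)$. The factor cannot be improved for random walks with two independent candidates. For arbitrary trees, it cannot be improved by giving PESSIMISTIC a longer horizon.*

**Proof:** The process $\max_iX_t^i$ is a submartingale, so $V(\sigma)\le V(h)$. Also $\mathbb Ec(\sigma)\ge c(1)$. This proves the bound.

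For tightness, fix $1\le k\le h$. One candidate has constant utility 0. The other has expected utility $B_t-t\pi-(k-1)$, where $B_t$ counts successes in $t$ independent trials of probability $\pi$. Let $\sigma=h$ if the first trial succeeds, and $\sigma=1$ otherwise. As $\pi\to0$,
$$V(n)=\Big(\tbinom nk+o(1)\Big)\pi^k,\qquad V(\sigma)=\Big(\tbinom{h-1}{k-1}+o(1)\Big)\pi^k,\qquad \mathbb Ec(\sigma)\to c(1). \tag{5}$$
For $k=h$, the ratio of the break-even prices tends to $c(h)/c(1)$. If the trials end at time $h$, later deadlines do not increase $\lambda^P$. $\square$

### 5.2 The Effect of the Cost

**Theorem 4** *For random walks and cost $t^\alpha$, the supremum of $\lambda^*(h)/\lambda^P(3h)$ is $O(1)$ if $0<\alpha<1$, and $\Theta(h^{\alpha-1})$ if $\alpha>1$. The constants depend only on $\alpha$.*

**Proof:** Scale the utilities so that $\lambda^P(3h)=1$. Use Lemma 2 and (4) with $b=3$ and $\gamma=3^\alpha$. Since $y_{k+1}\le3^{-1/\alpha}y_k$, the quantity $\tau\sum_{y_k\ge\tau}y_k^{\alpha-1}$ is $O(\tau^\alpha)$ for $\alpha<1$. For $\alpha>1$ it is $O(h^{\alpha-1}\tau)$, and $\tau\le\tau^\alpha$. This gives both upper bounds.

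For the lower bound, take $k=\lceil\alpha\rceil$ in (5). We have $\binom nk/n^\alpha\le(3h)^{k-\alpha}$ for $n\le3h$. The limiting ratio is therefore at least $\binom{h-1}{k-1}/(3h)^{k-\alpha}=\Omega(h^{\alpha-1})$. $\square$

The experiments of Kalech and Reches favor PESSIMISTIC when the cost grows quickly. They measure average utility on random trees, so they do not conflict with this worst-case result.

### 5.3 Shared and Disjoint Timed Variables

**Theorem 5** *Let $c(t)=t$, and let $L=\min\{h,1/p\}$ be sufficiently large. For every $H\ge h$ there is a random walk instance with parameter $p$ such that $\lambda^P(H)\le12$ and $\lambda^*(h)=\Omega(\Lambda(L))$. With disjoint variables, the same holds with $\lambda^*(h)=\Omega(\sqrt{\Lambda(L)})$.*

**Proof:** Let $J$ be the largest integer with $J^{2J+1}\le L$, so that $J=\Theta(\Lambda(L))$. There is one candidate of constant utility 0, and there are $J$ independent groups. Put $\pi_j=J^{-2j}$.

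At every time stamp, group $j$ tosses a *trigger* coin with success probability $\pi_j$, together with the independent coins described below. Their joint outcome is one timed variable. At time $n$, let $A$ count the successes of the trigger, and let $u=u_j=n\pi_j$.

*Shared version.* The group has $J^2$ candidates. Candidate $i$ has its own coin, with success probability $\pi_j/J$ and success count $B_i$. Its expected utility is $(A-u+B_i-u/J-1)/\pi_j$.

*Disjoint version.* The group has one candidate. It has a second coin, with success probability $J\pi_j$ and success count $B$. Its expected utility is $(A-u+(B-Ju)/\sqrt J-1)/\pi_j$.

Both versions are random walks, and every coin outcome has probability at least $p$. Let $Z_j/\pi_j$ be the largest expected utility in group $j$. We claim that
$$\mathbb EZ_j^+\le2u\min\{J^2u,\ 1,\ \sqrt{J/u}\}. \tag{6}$$
Let $T$ count all successes in the group, so that $\mathbb ET=(J+1)u$. Then $Z_j^+\le T(T-1)/2$, whose mean is at most $(\mathbb ET)^2/2$. This gives the first bound.

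In the shared version, the other two bounds follow from
$$\mathbb EZ_j^+\le\mathbb EA+\Big(\sum_i\mathbb EB_i(B_i-1)\Big)^{1/2}\le2u,$$
$$\mathbb EZ_j^+\le\sqrt{\operatorname{Var}A}+\Big(\sum_i\operatorname{Var}B_i\Big)^{1/2}\le2\sqrt{Ju}.$$
In the disjoint version, $Y=Z_j+1$ has mean zero and variance at most $2u$, and $Z_j^+\le\min\{Y^2/4,|Y|\}$. This proves (6).

Consequently,
$$\frac{V(n)}n\le2\sum_j\min\{J^2u_j,\ 1,\ \sqrt{J/u_j}\}\le12.$$
Indeed, at most two of the $u_j$ lie in $[J^{-2},J]$, and each of the two remaining geometric series sums to at most 2.

Now consider the following policy $\sigma$. Wait one step. If exactly one trigger succeeded, say that of group $j$, wait until time $\ell_j=1/(J\pi_j)\le h$. Otherwise stop. Group $j$ is followed with probability between $\pi_j/2$ and $\pi_j$, so $\mathbb E\sigma\le1+\sum_j\pi_j\ell_j=2$.

When group $j$ is followed, at time $\ell_j$ we have $u=1/J$ and $A\ge1$. In the shared version, some $B_i\ge1$ with probability at least $1-1/e$, and then $Z_j\ge1/2$. Thus $V(\sigma)\ge J/8$.

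In the disjoint version, $B$ is binomial with parameters $\ell_j$ and $1/\ell_j$. For large $J$ we have $\Pr(B\ge2)\ge1/4$, since this probability tends to $1-2/e$. On that event $Z_j\ge1/(2\sqrt J)$. Thus $V(\sigma)\ge\sqrt J/16$. $\square$

In the shared version with cost $12t$, PESSIMISTIC stops at once and gains 0. The optimal policy still waits, and gains a positive amount, at a cost $\Omega(\Lambda(L))$ times higher. For $\kappa=1$, the order of $K$ is therefore optimal in both conclusions of Theorem 2.

### 5.4 The OPTIMISTIC Algorithm

OPTIMISTIC weights each candidate's gain by its probability of leading, solves a separate stopping problem on each tree, and adds the values. Theorem 2 and Corollary 1 of Kalech and Reches assert that it never underestimates waiting and never stops too early. The following instance contradicts both assertions.

Let $c(1)=26$ and $c(2)=76$. With probability $1/4$, candidate 1 is revealed at time 1 to have utility 0. Otherwise its utility is revealed at time 2, and is 480 with probability $1/3$ and 0 with probability $2/3$. Candidate 2 has variables at both times, but all its leaves have utility 100.

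Stopping at once gains 120. Waiting until candidate 1 is revealed gains $\frac14\cdot74+\frac12\cdot24+\frac14\cdot404=131.5$. OPTIMISTIC instead evaluates waiting as
$$\tfrac34\max\{134,\tfrac{404}3\}+\max\{\tfrac14\cdot74,\tfrac34\cdot24\}=119.5,$$
and stops. The separate policy of candidate 2 cannot react to the news about candidate 1.

## 6. Related Work

### 6.1 Stopping Rules Based on Fixed Deadlines

Comparing an immediate decision with fixed amounts of further sampling goes back at least to Amster (1963). Related batch calculations appear in Frazier and Powell (2010). Hay, Russell, Tolpin and Shimony (2012) show that an optimal policy continues whenever the myopic policy does. Their converse requires the myopic policy to stop on a whole set of states closed under transitions. Theorem 2 gives, for steady instances, a quantitative converse for the deadline rule at each individual state.

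The last step of its proof is a standard policy improvement argument (see Kolodko & Schoenmakers, 2006). Lemma 2 follows the convexity comparisons used in option pricing (El Karoui, Jeanblanc-Picqué & Shreve, 1998). Comparing an algorithm with a handicapped optimum follows Sleator and Tarjan (1985).

Other stopping algorithms have guarantees of a different kind. Chen and Goldberg (2018) achieve any fixed additive accuracy for bounded rewards by nested simulation. Ma and Tzamos (2023) obtain constant competitive ratios for minimizing waiting cost plus a nonnegative supermartingale. Neither result bounds the stopping time of the deadline rule.

### 6.2 Randomly Stopped Sums

The closest antecedent of Theorem 1 known to us is due to Klass (1988). For sums of independent vectors in a Banach space, he proves
$$\mathbb E\max_{n\le\tau}\Phi(\|S_n\|)\le20\cdot18^\beta\,\mathbb Ea_\tau,\qquad a_n=\mathbb E\max_{k\le n}\Phi(\|S_k\|).$$
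Here $\Phi$ is continuous and nondecreasing, $\Phi(0)=0$, and $\Phi(rx)\le r^\beta\Phi(x)$ for $r\ge2$.

This growth condition excludes nonzero functions that vanish near the origin. Our $f$ vanishes there whenever one candidate is strictly ahead. Theorem 1 removes the growth condition for convex functions, at the price of identically distributed centered steps, a longer range of deadlines and the factor $\Lambda$. Theorem 5 shows that this factor is necessary.

The ratio $\lambda^*$ is an undiscounted index of Gittins type, and the connection between such indices and restarting appears in Katehakis and Veinott (1987). In Lemma 1 the walk is never reset, which is why the reweighting step is needed.

## 7. Summary and Future Work

We measured the impatience of PESSIMISTIC by the change in waiting cost that compensates for it. For steady instances with concave cost and a proportionally longer horizon, this factor is small and does not depend on the number of candidates. For random walks with linear cost, we determined its exact order.

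Two questions remain open. For random walks with linear cost and disjoint variables, the order lies between $\sqrt{\Lambda(L)}$ and $\Lambda(L)$. We also have not determined the best dependence on $\kappa$.

## Appendix A. The Horizon-Free Bound in Theorem 1

In (4), each step of the walk is charged by every level above it. We now show that it need only be charged by levels within a factor polynomial in $1/p$.

For each independent component $\eta$ of $\xi$, form the sum $\sum_w\epsilon_ww$ over its values $w$, with independent signs. Let $R$ be the total over all components, and let $R_n$ be a sum of $n$ independent copies of $R$.

**Lemma 3** *We have $(1+p)S_n\preceq S_{3n}$ and $\frac p2R_n\preceq S_n\preceq2R_n$.*

**Proof:** It suffices to treat one component $\eta$ and $n=1$. Write $\pi_w=\Pr(\eta=w)\ge p$.

Draw three copies of $\eta$, with sum $\Sigma$, and let $W$ be one of them chosen uniformly. Then $\mathbb E[\Sigma;W=w]=\pi_ww$. Modify the choice on each unordered pattern $\{w,w,x\}$ with $x\ne w$, by selecting $w$ with probability $\frac23+\frac p{3\pi_w}$. This moves mass $p\pi_w\pi_x$ from $x$ to $w$. The pattern $\{x,x,w\}$ moves equal mass back, so $W$ still has the law of $\eta$. The quantity $\mathbb E[\Sigma;W=w]$ changes by
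$$\sum_xp\pi_w\pi_x\big[(2w+x)-(2x+w)\big]=p\pi_ww.$$
Thus $\mathbb E[\Sigma\mid W]=(1+p)W$, which proves the first relation.

Next, given the signs, draw $w$ with probability $\pi_w+\frac p2(\epsilon_w-\pi_w\sum_x\epsilon_x)$. These numbers sum to 1, and they are nonnegative because there are at most $1/p$ values. The draw has the law of $\eta$ and conditional mean $\frac p2\sum_w\epsilon_ww$. This proves the second relation.

Finally, for an independent copy $\eta'$,
$$\eta\preceq\eta-\eta'\overset d=\epsilon(\eta-\eta')\preceq2\epsilon\eta\preceq2\sum_w\epsilon_ww.$$
The last step holds because $\epsilon\eta$ is a mixture of the individual summands. $\square$

**Lemma 4** *There is an absolute constant $\delta_0\in(0,1)$ with the following property. Let $f\ge0$ be convex with $f(0)=0$. Suppose that $\mathbb Ef(S_y)\le a$ and $\mathbb Ef(S_{9y})\le9a$, where $y\ge1$ and $a>0$. Put $\delta=\delta_0p^{16}$ and $n=\lfloor\delta y\rfloor$. Then there is a set $Q$ such that:*

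1. *$f(z)\le\mathbb Ef(z+S_{3y})\le9a$ for all $z\in Q$.*
2. *$\Pr(S_{\tau\wedge n}\notin Q)\le\mathbb E\big[((\tau\wedge y)/y)^{3/2}\big]$ for every stopping time $\tau$.*

**Proof:** Let $\|\cdot\|$ be the seminorm with unit ball $\{x:f(x)\le a,\ f(-x)\le a\}$. Let $Q=\{z:\|z\|\le p/2\}$.

Put $\theta=p/(1+p)\ge p/2$. For $z\in Q$, convexity and Lemma 3 give
$$\mathbb Ef(z+S_{3y})\le\theta f(z/\theta)+(1-\theta)\mathbb Ef((1+p)S_{3y})\le9a.$$
Jensen's inequality completes the first claim.

Convexity also gives $\|x\|\le1+(f(x)+f(-x))/a$. Since $R_y$ is symmetric, Lemma 3 yields $\mathbb E\|R_y\|\le6/p$. For $1\le r\le y$, applying (1) to each sign with $k=\lfloor y/r\rfloor$ gives $\sqrt{y/(6r)}\,R_r\preceq R_y$. Hence $\mathbb E\|R_r\|\le(6/p)\sqrt{6r/y}$.

Kahane's inequality states that $\mathbb E\|Z\|^4\le C(\mathbb E\|Z\|)^4$ for every sum $Z$ of fixed vectors with independent fair signs, in any normed space (Ledoux & Talagrand, 1991, Theorem 4.7). It applies to seminorms by taking a quotient. Combining it with $S_r\preceq2R_r$ and Doob's inequality, we get
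$$\mathbb E\max_{t\le r}\|S_t\|^4\le C_1p^{-4}(r/y)^2. \tag{7}$$

The second claim is trivial if $n=0$. Otherwise, for each $j\ge0$ with $2^j\le n$, let $M_j$ be the largest seminorm of a partial sum of steps $2^j,\dots,2^{j+1}-1$. It is independent of the event $\{\tau\ge2^j\}$. The weights $w_j=(2^j/n)^{1/8}/13$ sum to at most 1. So if $S_{\tau\wedge n}\notin Q$, then some $j$ has both $\tau\ge2^j$ and $M_j>pw_j/2$. By (7) and Markov's inequality,
$$\Pr(S_{\tau\wedge n}\notin Q)\le C_2p^{-8}\Big(\frac ny\Big)^{1/2}\sum_{j:\,2^j\le n}\Pr(\tau\ge2^j)\Big(\frac{2^j}y\Big)^{3/2}\le2C_2\sqrt{\delta_0}\;\mathbb E\Big[\Big(\frac{\tau\wedge y}y\Big)^{3/2}\Big].$$
Choose $\delta_0$ so that $2C_2\sqrt{\delta_0}\le1$. $\square$

**Completion of the proof of Theorem 1:** Keep the levels $y_k$, and put $a_k=36c(y_k)$. Splitting $f(S_\tau)$ into layers and using (2), we have
$$f(S_\tau)\le36b\,c(\tau)+(f(S_\tau)-a_0)^++\sum_{k\ge1}D_k,$$
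where $D_k=\min\{(f(S_{\tau\wedge y_k})-a_k)^+,\ a_{k-1}\}$. By Lemma 1 with $G=3c(h)$ and by (3), the second term has mean at most $12\,\mathbb Ec(\tau)$.

Fix $k\ge1$. Since $9y_k\le3h$ and $c(9y_k)\le9c(y_k)$, Lemma 4 applies with $y=y_k$ and $a=c(y_k)$. Let $n=\lfloor\delta y_k\rfloor$. There are three cases.

- If $S_{\tau\wedge n}\notin Q$, use $D_k\le a_{k-1}\le36b\,c(y_k+1)\le72b\,c(y_k)$.
- If $S_{\tau\wedge n}\in Q$ and $\tau\le n$, then $f(S_\tau)\le9c(y_k)$, so $D_k=0$.
- If $S_n=z\in Q$ and $\tau>n$, condition on the first $n$ steps. Apply Lemma 1 to $g=f(z+\cdot)$ and $\sigma=(\tau\wedge y_k)-n$, with time bound $y_k$ and $G=9c(y_k)$.

Together these cases give
$$\mathbb ED_k\le72b\,c(y_k)\,\mathbb E\Big[\Big(\frac{\tau\wedge y_k}{y_k}\Big)^{3/2}\Big]+36\,c(y_k)\,\mathbb E\Big[\frac{\tau\wedge y_k}{y_k};\ \tau>\delta y_k\Big].$$

We sum over $k$ for a fixed value of $\tau$. By (2) and (3),
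$$\sum_kc(y_k)\Big(\frac{\tau\wedge y_k}{y_k}\Big)^{3/2}\le\tfrac32c(\tau)+c(\tau)\sum_{k:\,y_k\ge\tau}\Big(\frac\tau{y_k}\Big)^{1/2}\le4c(\tau).$$
At most $1+\ln(1/\delta)/\ln b$ levels lie in $[\tau,\tau/\delta)$, so
$$\sum_{k:\,\delta y_k<\tau}c(y_k)\frac{\tau\wedge y_k}{y_k}\le\Big(\frac52+\frac{\ln(1/\delta)}{\ln b}\Big)c(\tau).$$
Since $\delta=\delta_0p^{16}$, we conclude that $\mathbb Ef(S_\tau)=O(b+\ln(1/p)/\ln b)\,\mathbb Ec(\tau)$. $\square$
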